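\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\SOL}{\mathrm{SOL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf The solution set of generalized polynomial complementarity problems with typical leading tensors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Ling, Ling and He proved that the solution set of a generalized polynomial complementarity problem is nonempty and compact under an {\bf ER} condition on its two leading tensors. Later criteria require a nonzero topological degree. We show that over the nonnegative orthant, for fixed orders $m,l\ge4$ and large dimension $n$, the same conclusion holds for all but a fraction $n^{-1/5}$ of the leading pairs, simultaneously for all lower-order terms. By comparison, the {\bf ER} pairs form a fraction at most $n^{-1/5}$, and the degree always vanishes when $m,l,n$ are odd. We also strengthen nonemptiness. For these leading pairs, every problem other than a translate of the homogeneous one has at least $\big(\frac12(\sqrt{m-1}+\sqrt{l-1})-o(1)\big)^n$ solutions, and the base of this exponential is optimal.

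\section{Introduction}

Given maps $F,G:\R^n\to\R^n$ and a closed convex cone $K$ with dual cone $K^*$, the generalized complementarity problem asks for a point $x$ with
\begin{equation}\label{gcp}
F(x)\in K,\qquad G(x)\in K^*,\qquad \langle F(x),G(x)\rangle=0 .
\end{equation}
Following Ling, Ling and He \cite{LLH}, we call it a {\it generalized polynomial complementarity problem} (GPCP) when
\begin{equation}\label{poly}
F(x)=\sum_{j=1}^{m-1}\mathcal A^{(j)}x^{m-j}+a,\qquad
G(x)=\sum_{j=1}^{l-1}\mathcal B^{(j)}x^{l-j}+b .
\end{equation}
Here $(\mathcal Cx^d)_i=\sum c_{ii_1\dots i_d}x_{i_1}\cdots x_{i_d}$ for a real tensor $\mathcal C$ of order $d+1$. We call $(\mathcal A,\mathcal B)=(\mathcal A^{(1)},\mathcal B^{(1)})$ the {\it leading pair}. All the other data, including $a$ and $b$, are the {\it lower-order terms}. We write $A(x)=\mathcal Ax^{m-1}$ and $B(x)=\mathcal Bx^{l-1}$. Unless stated otherwise $K=\R^n_+$, so that the solution set $\SOL(F,G)$ is the zero set of $\min\{F,G\}$.

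A basic question is which leading pairs make $\SOL(F,G)$ nonempty and compact for all lower-order terms. For $G(x)=x$, Wang, Huang and Bai \cite{WHB} introduced {\bf ER}-tensors, and Gowda \cite{G} gave a criterion in terms of degree. The main existence theorem of \cite{LLH}, Theorem 3.1 there, holds for every closed convex cone. It says that an {\bf ER} pair has the required property if $m=l$, or if the tensor of larger order is positive definite. Zheng, Huang and Ma \cite{ZHM} broadened it by degree theory. For the orthant, Pham and Nguyen \cite[Proposition 4.4]{PN} showed that it is enough for $\min\{A,B\}$ to vanish only at the origin and to have nonzero degree there.

The degree has a built-in limitation. If $m$ and $l$ are odd, then $\min\{A,B\}$ is an even map, so its degree equals $(-1)^n$ times itself. When $n$ is also odd, the degree criterion therefore applies to no pair at all.

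This paper gives three results for fixed $m,l\ge4$ and large $n$. (i) The conclusion of \cite[Theorem 3.1]{LLH} holds for all but a fraction $n^{-1/5}$ of the leading pairs, whatever the parities. The hypothesis of that theorem holds for a fraction at most $n^{-1/5}$. (ii) For these typical pairs, every problem that is not a translate of the homogeneous one has exponentially many solutions, and we find the optimal base of the exponential. (iii) For the same pairs, the global Lipschitzian error bound of \cite{LLH} needs neither the {\bf ER} condition nor positive definiteness.

The closest probabilistic results concern equations. Shub and Smale \cite{SS} computed the expected number of real zeros of a Gaussian polynomial system, and Subag \cite{Su} proved by a second moment argument that this number concentrates as $n\to\infty$. In those works every coefficient is random. Here the lower-order terms may have any size and may be chosen after the leading pair is known.

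The idea is as follows. A typical homogeneous problem has no solution on the unit sphere, but it has very many approximate ones. After a translation, any nonzero lower-order terms turn many of these into exact solutions. To treat all lower-order terms at once, we replace a random measure on the approximate solutions by the first terms of its Hermite expansion. This device is familiar from the low-degree method for planted problems \cite{KWB}.

Section \ref{prelim} collects the tools. Section \ref{approx} studies the approximate solutions, and Section \ref{main} proves the main theorem. Section \ref{eb} deals with the error bound, and Section \ref{concl} states what remains open.

\medskip\noindent{\bf Notation.}
Put $p=m-1$, $q=l-1$ and
$$\varrho=\tfrac12(\sqrt p+\sqrt q).$$
Since $F$ and $G$ can be exchanged, we assume $p\ge q\ge3$. The entries of $\mathcal A$ and $\mathcal B$ are independent standard Gaussian variables, and ``fraction'' refers to this law. Constants $C$ and $O(\cdot)$ may depend on $p,q$ and other fixed parameters, but not on $n$, which is always large.

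The unit sphere $\Sp\subset\R^n$ carries the uniform probability measure, $\nabla_{\Sp}$ is the tangential gradient, and $P_u=I-uu^\top$. The symbol $\iint$ means integration over $u,u'\in\Sp$. We put $t=\langle u,u'\rangle$, whose density is at most $\sqrt n(1-t^2)^{(n-3)/2}$. We write $O_*(n^r)$ for a function on a product of spheres whose $L^s$ norm is $O(n^r)$ for every finite $s$. For example, $t=O_*(n^{-1/2})$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm.

\section{Preliminaries}\label{prelim}

We begin with the two classes of pairs used in \cite{LLH}.

\begin{definition}
The leading pair is an ${\bf R}_0$ pair if $\min\{A(x),B(x)\}=0$ implies $x=0$. It is an {\bf ER} pair if $\min\{A(x)+vx,B(x)+v'x\}=0$ with $v,v'\ge0$ implies $x=0$.
\end{definition}

\begin{lemma}\label{R0}
Almost surely the leading pair is ${\bf R}_0$. In that case $\SOL(F,G)$ is compact for all lower-order terms.
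\end{lemma}

\begin{proof}
A zero of $\min\{A,B\}$ solves one of $2^n$ systems of $n$ independent forms in $n$ variables. The resultants of these systems are almost surely nonzero. The second assertion is \cite[Corollary 4.4]{LLH}.
\end{proof}

Let $Y$ be a component of $A$ or $B$, let $d$ be its degree, and let $X=\nabla_{\Sp}Y/\sqrt d$. Differentiating $\E Y(x)Y(x')=\langle x,x'\rangle^d$ gives
\begin{equation}\label{cov}
\begin{gathered}
\E Y(u)Y(u')=t^d,\qquad \|\E Y(u)X(u')\|\le\sqrt d\,|t|^{d-1},\\
\E X(u)X(u')^\top=\Sigma_d:=P_u\big(t^{d-1}I+(d-1)t^{d-2}u'u^\top\big)P_{u'} .
\end{gathered}
\end{equation}
In particular $\|\Sigma_d\|_{\rm F}^2=O_*(n^{2-d})$.

Put $H=(H^1,H^2)=(A/\sqrt p,B/\sqrt q)$. The {\it jet} $\xi(u)$ consists of the {\it values} $A(u),B(u)$ and the {\it gradients} $\nabla_{\Sp}H_i^j(u)\in u^\perp$. It is a standard Gaussian vector. A {\it pattern} is an element $\sigma\in\{1,2\}^n$. For $y=(y^1,y^2)\in\R^{2n}$, the components of $y_\sigma=(y_i^{\sigma_i})_{i\le n}$ are called {\it active}, and the other $n$ components {\it inactive}. The derivative $J_\sigma(u):u^\perp\to\R^n$ of $H_\sigma$ is a standard Gaussian $n\times(n-1)$ matrix.

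We shall use three groups of known facts.

\medskip\noindent{\bf Polynomials on the sphere} (see \cite{AH}).
Let $\Pol_e\subset L^2(\Sp)$ consist of the restrictions of polynomials of degree at most $e$. It is the orthogonal sum of the spaces of spherical harmonics of degrees $0,\dots,e$. An operator commuting with orthogonal transformations is scalar on each space of harmonics, and each such space, apart from the constants, has dimension at least $n$.

The reproducing kernel $Z_e(t)$ of $\Pol_e$ is a polynomial of degree at most $e$, and $\max|Z_e|=\iint Z_e^2=\dim\Pol_e=O(n^e)$. The moments of $\sqrt n\,t$ converge to the Gaussian moments, so $Z_e=O_*(n^{e/2})$. For $\phi\in\Pol_e$, both $\max|\phi|$ and the Lipschitz constant of $\phi$ are $O(n^{e/2}\|\phi\|)$, the latter by Bernstein's inequality on great circles. If $[V]_e$ denotes the compression to $\Pol_e$ of multiplication by $V$, then
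\begin{equation}\label{HS}
\|[V]_e\|_{\rm F}^2=\iint V(u)V(u')Z_e(t)^2 .
\end{equation}

\noindent{\bf Hermite expansions} (see \cite{J}).
A square integrable function $V$ of a standard Gaussian vector $\xi$ is the orthogonal sum of its Hermite components $V_j$. Each $V_j$ corresponds isometrically to a symmetric tensor $\widehat V_j$ of order $j$. We write $V_{\le k}=\sum_{j\le k}V_j$. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\mathbf C$, then components of different degrees are uncorrelated, and
\begin{equation}\label{mehler}
\E V_j(\xi)V_j(\xi')=\langle\widehat V_j,\mathbf C^{\otimes j}\widehat V_j\rangle .
\end{equation}
Let $\Delta_j$ be the formal Hermite components of the point mass at $0$. They vanish for odd $j$, while $\Delta_0=1$ and $\Delta_2(\xi)=-\frac12(\|\xi\|^2-\dim\xi)$. Mehler's formula gives $\sum_jz^j\,\E\Delta_{2j}(\xi)\Delta_{2j}(\xi')=\det(I-z\mathbf C\mathbf C^\top)^{-1/2}$. Hence
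\begin{equation}\label{delta}
0\le\E\Delta_{2j}(\xi)\Delta_{2j}(\xi')\le\|\mathbf C\|_{\rm F}^{2j}.
\end{equation}
By hypercontractivity, the $L^s$ norms, $1\le s<\infty$, of Gaussian polynomials of bounded degree are equivalent, with constants independent of the number of variables.

\medskip\noindent{\bf Sums of random matrices} (see \cite{T}).
Independent positive semidefinite random matrices $L_i$ of size $D\ge2$ satisfy
\begin{equation}\label{chernoff}
\E\Big\|\sum_iL_i\Big\|\le2\Big\|\sum_i\E L_i\Big\|+C\log D\;\E\max_i\|L_i\|,
\end{equation}
where $C$ is an absolute constant.

\section{Approximate solutions of the homogeneous problem}\label{approx}

In this section we construct random measures on the approximate solutions of $\min\{A,B\}=0$, and show that they detect every nontrivial lower-order perturbation.

Fix $1<\varrho_1<\varrho_2<\varrho$. Let $\eta=n^{-\beta}$, where $\beta$ is a large constant to be chosen last. Let $\delta$ be the indicator of $[-\eta,\eta]$, divided by its Gaussian mean. With $w_1=\sqrt p/(2\varrho)$ and $w_2=\sqrt q/(2\varrho)$, put
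$$\psi_1^0(y,z)=2w_1\delta(y)\mathbf 1_{z>0},\qquad \psi_2^0(y,z)=2w_2\mathbf 1_{y>0}\delta(z).$$

\begin{definition}
Let $0<\tau\le1$. Functions $\psi_{i,j}$ on $\R^2$, with $i\le n$ and $j=1,2$, form an {\it admissible weight} if $0\le\psi_{i,j}\le(1+\tau)\psi_j^0$ and each $\psi_i=\psi_{i,1}+\psi_{i,2}$ has Gaussian mean one. We then write
$$\Psi_\sigma(u)=\prod_i\psi_{i,\sigma_i}(A_i(u),B_i(u)),\qquad \Psi(u)=\sum_\sigma\Psi_\sigma(u)=\prod_i\psi_i(A_i(u),B_i(u)).$$
\end{definition}

\begin{lemma}\label{second}
There are $\tau,c_0>0$ and $t_1<1$ such that every admissible weight satisfies
\begin{align}
\iint_{|t|\ge n^{-2/5}}\E\Psi(u)\Psi(u')&\le C\sqrt n\,\eta^{-3}e^{-c_0n^{1/5}},\label{far}\\
\iint_{t\ge t_1}\E\Psi(u)\Psi(u')&\le C\sqrt n\,\eta^{-3}\varrho_2^{-n}.\label{near}
\end{align}
Moreover, $\E\Psi\Psi'\le C$ if $\Psi$ and $\Psi'$ are evaluated at two vectors of values with cross-covariance $I/n$.
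\end{lemma}

\begin{proof}
Let $\kappa_i=\E\psi_i(y,z)\psi_i(y',z')$, where $(y,y')$ and $(z,z')$ are independent standard pairs with correlations $r_1$ and $r_2$. Mehler's kernel gives $\E\delta(y)\delta(y')\le e^{\eta^2/2}(1-r_1^2)^{-1/2}$. Also $\mathbb P(z>0,z'>0)=\frac14+\frac1{2\pi}\arcsin r_2\le\frac14(1+|r_2|)$, and $\E\delta(y)\mathbf 1_{y'>0}=\frac12$ by symmetry. Therefore
\begin{equation}\label{site}
\kappa_i\le(1+\tau)^2e^{\eta^2/2}\Big(2w_1w_2+w_1^2\frac{1+|r_2|}{\sqrt{1-r_1^2}}+w_2^2\frac{1+|r_1|}{\sqrt{1-r_2^2}}\Big).
\end{equation}
By \eqref{mehler}, $\kappa_i$ is a power series in $r_1,r_2$ with nonnegative coefficients and constant term one. Its value at $(\frac12,\frac12)$ is bounded by \eqref{site}. Thus
\begin{equation}\label{small}
\kappa_i\le1+C\max\{|r_1|,|r_2|\}\qquad(|r_1|,|r_2|\le\tfrac12),
\end{equation}
with $C$ independent of $\tau$. This proves the last assertion.

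Now let $r_1=t^p$, $r_2=t^q$ and $s=|t|$. The bracket in \eqref{site}, multiplied by $\sqrt{1-t^2}$, is
$$\vartheta(s)=2w_1w_2\sqrt{1-s^2}+w_1^2a_{p,q}+w_2^2a_{q,p},\qquad
a_{p,q}=\frac{1+s^q}{\sqrt{1+s^2+\dots+s^{2p-2}}}.$$
Since $(1+s^3)^2\le1+s^2+s^4+s^6$, both $a_{p,q}$ and $a_{q,p}$ are at most $1+s^2/6$, and $a_{p,q}\le1$ if $p\ge4$. We have $w_2\le w_1$, with equality if $p=3$. In either case
$$\vartheta(s)\le1-\tfrac23w_1w_2s^2,\qquad \vartheta(1)=1/\varrho .$$

Use \eqref{small} for $|t|$ below a small constant, and \eqref{site} otherwise. If $\tau$ is small enough, we obtain $\sqrt{1-t^2}\,\kappa_i\le e^{-2c_0t^2}$ for all $t$, and $\sqrt{1-t^2}\,\kappa_i\le1/\varrho_2$ for $t\ge t_1$. Finally, $\E\Psi(u)\Psi(u')=\prod_i\kappa_i$. Bound three factors by $\sup\psi_i\le C/\eta$, and combine the other $n-3$ with the density of $t$.
\end{proof}

From now on $\tau$ is fixed. We next attach to each point an approximate left null vector $\lambda\in\Sp$ of $J_\sigma$. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2I)$ relative to $\mathcal N(0,I)$ in dimension $n-1$. An admissible weight defines a random measure on triples $(u,\sigma,\lambda)$,
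\begin{equation}\label{mu}
d\mu=\Psi_\sigma(u)\,\varphi_\eta(J_\sigma(u)^\top\lambda)\,du\,d\lambda,
\end{equation}
whose expected mass is one.

The functional $\E\int\,\cdot\,d\mu$ describes a probability law, which we call the {\it planted law}. Under it $\lambda$ is uniform. Given $(u,\sigma,\lambda)$, the values are independent of one another and of the gradients. The active values are symmetric and lie in $[-\eta,\eta]$, with density $O(1/\eta)$. The matrix $P_\lambda J_\sigma:u^\perp\to\lambda^\perp$ is standard Gaussian, and $J_\sigma^\top\lambda$ is an independent $\mathcal N(0,\eta^2I)$ vector.

We shall need the positive semidefinite matrix
$$N(J)=n\int_{\Sp}\lambda\lambda^\top\varphi_\eta(J^\top\lambda)\,d\lambda .$$
Mehler's formula, with $r=\langle\lambda,\lambda'\rangle$, yields
\begin{equation}\label{N}
\E\|N(J_\sigma)\|_{\rm F}^2\le n^{5/2}\int_{-1}^1\frac{(1-r^2)^{(n-3)/2}\,dr}{(1-(1-\eta^2)^2r^2)^{(n-1)/2}}
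\le Cn^{5/2}\log\frac1\eta\le n^3 .
\end{equation}

\begin{lemma}\label{low}
For every $\alpha>0$ there is an integer $k\ge2$, independent of $\beta$ and of the admissible weight, with the following property. Let $V=\sum_\sigma\Psi_\sigma V_\sigma$. Here each $V_\sigma$ is a fixed function of $\xi(u)$, invariant under changes of orthonormal basis in $u^\perp$, with $|V_\sigma|\le\|N(J_\sigma)\|_{\rm F}$ wherever $\Psi_\sigma\ne0$. If $\Pi$ is the orthogonal projection onto $\Pol_{2p}$, then
$$\E\|\Pi(V-V_{\le k})\|\le n^{-\alpha}.$$
\end{lemma}

\begin{proof}
Write $V=V'+V''$, where $V'$ retains the terms with $\|N(J_\sigma)\|_{\rm F}\le n^\gamma$. The constant $\gamma$ will be chosen after $k$. We have
$$\E\|\Pi(V'-V'_{\le k})\|^2=\iint Z_{2p}R\le Cn^{2p}\iint|R|,\qquad R=\sum_{j>k}\E V'_j(u)V'_j(u').$$

Let $D$ multiply the values by $n^{-1/2}$ and fix the gradients. By \eqref{mehler}, $\sum_j\|D^{\otimes j}\widehat V'_j\|^2=\E V'(\xi)V'(\tilde\xi)$, where $\xi$ and $\tilde\xi$ share their gradients and their values have cross-covariance $I/n$. Values and gradients are independent. Hence Lemma \ref{second}, \eqref{N} and the Cauchy--Schwarz inequality give
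\begin{equation}\label{damped}
\sum_j\|D^{\otimes j}\widehat V'_j\|^2\le Cn^3 .
\end{equation}

If $|t|\le n^{-2/5}$, then by \eqref{cov} the cross-covariance of $\xi(u)$ and $\xi(u')$ is $D\mathbf C'D$, where
$$\|\mathbf C'\|\le C(n|t|^3+\sqrt n\,t^2+|t|)\le Cn^{-1/5}.$$
Thus $|R|\le Cn^3(Cn^{-1/5})^{k+1}$. Choose $k$ so that $(k+1)/5>2p+3+2\alpha$. This region then contributes $o(n^{-2\alpha})$.

For all other $t$, \eqref{damped} gives
$$|R|\le|\E V'(u)V'(u')|+\sum_{j\le k}\|\widehat V'_j\|^2\le n^{2\gamma}\E\Psi(u)\Psi(u')+Cn^{k+3}.$$
By \eqref{far} and the bound on the density of $t$, this contributes less than any power of $n$.

It remains to treat $V''$. By \eqref{N}, $\E|V''|\le n^{3-\gamma}$, so $\E\|\Pi V''\|\le Cn^{p+3-\gamma}$. Hermite polynomials of degree at most $k$ have bounded fourth moments under the density $\Psi$. By H\"older's inequality, each of the $n^{O(k)}$ coefficients of $V''_{\le k}$ is therefore $O(n^{3/2+(3-2\gamma)/4})$. A large $\gamma$ completes the proof.
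\end{proof}

The perturbations of interest belong to $\mathcal H=\Pol_{p-1}^n\times\Pol_{q-1}^n$. Every $h=(f,g)\in\mathcal H$ satisfies $\max_u\|h(u)\|\le n^{p/2}\|h\|$. Translating the homogeneous problem creates no new solution, so the corresponding directions have to be excluded.

\begin{definition}
Let $M(f)=\sum_i\int_{\Sp}f_i\,\nabla_{\Sp}H_i^1\,du\in\R^n$, and let $f^{\rm top}$ be the harmonic component of $f$ of degree $p-1$. We call $h=(f,g)$ {\it centered} if $M(f^{\rm top})=0$.
\end{definition}

Let $\pi^0=(1,\dots,1)$, and let $\pi^i$ be the pattern that differs from $\pi^0$ only in place $i$. For one of these patterns $\pi$, put $Y=(A,B)_\pi$ and define
$$U_j^\pi(u)=n\int_{\Sp}\lambda\lambda^\top\Delta_j\big(Y(u),J_\pi(u)^\top\lambda\big)\,d\lambda,\qquad
T_\pi(h)=\sum_{j\le k}\int_{\Sp}h_\pi^\top U_j^\pi h_\pi\,du .$$
These quadratic forms are the truncated models for the equations $H_\pi=0$, with no sign constraints.

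\begin{lemma}\label{forms}
Fix $k\ge2$. With probability $1-O(n^{-1/4}\log n)$, the following statements hold for all $h=(f,g)\in\mathcal H$:
\begin{itemize}
\item[\rm(i)] $T_{\pi^0}(h)\ge\frac12\|f\|^2$ if $h$ is centered;
\item[\rm(ii)] $T_{\pi^i}(0,g)\ge\frac12\|g_i\|^2$ for $1\le i\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $U_0^\pi=I$, we need to bound the terms with $j\ge2$.

{\bf Step} 1 (degrees at least four). Let $d$ be the least degree of a component of $Y$. Let $\mathbf C$ be the cross-covariance of the arguments of $\Delta_j$ at $(u,\lambda)$ and $(u',\lambda')$. Its gradient block is $\sum_i\lambda_i\lambda_i'\Sigma_{\deg Y_i}$. By \eqref{cov}, $\|\mathbf C\|_{\rm F}^2=O_*(n^{1-d})$.

For $\pi^0$ and $j\ge2$, \eqref{HS} and \eqref{delta} show that the operator on $\Pol_{p-1}^n$ defined by $U_{2j}^\pi$ has expected squared Frobenius norm at most
$$\int n^2\langle\lambda,\lambda'\rangle^2Z_{p-1}^2\|\mathbf C\|_{\rm F}^{2j}=O(n^{p-j(p-1)})=O(n^{-1}).$$
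In (ii) only the $(i,i)$ entry occurs. Its bound is
$$\int n^2\lambda_i^2(\lambda_i')^2Z_{q-1}^2\|\mathbf C\|_{\rm F}^{2j}=O(n^{(1-j)(q-1)})=O(n^{-2}).$$
So, with probability $1-O(1/n)$, all these operators have norm below any prescribed positive constant.

{\bf Step} 2 (degree two, diagonal entries). With $Q=J_\pi J_\pi^\top-(n-1)I$, integration in $\lambda$ gives
\begin{equation}\label{U2}
U_2^\pi=-\frac12\sum_{j=1}^n\Big(Y_j^2-1+\frac{Q_{jj}}{n+2}\Big)I-\frac Q{n+2}.
\end{equation}
Let $e=p-1$ for (i), and $e=q-1$ for (ii). Let $R_j$ be either $[Y_j^2-1]_e$ or $[Q_{jj}/(n+2)]_e$, and put $d_j=\deg Y_j>e$. The underlying function has mean zero and covariance $O_*(n^{-d_j})$. Hence
$$\E\|R_j\|_{\rm F}^2=O(n^{e-d_j})=O(n^{-1}),\qquad \E\|R_j1\|^2=O(n^{e/2-d_j})=O(n^{-2}).$$

The operator $\E R_j^2$ commutes with orthogonal transformations. These two bounds therefore imply $\|\E R_j^2\|=O(n^{-2})$. Hypercontractivity gives $\E\|R_j\|_{\rm F}^4=O(n^{-2})$. For the rows $Y_j=A_j$, independence now yields
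$$\E\tr\Big(\sum_jR_j\Big)^4\le3n^2\tr(\E R_1^2)^2+n\,\E\|R_1\|_{\rm F}^4=O(1/n).$$
The sum for $\pi^i$ differs from this sum in one term. By the fourth moment bound, all individual terms are small with probability $1-O(1/n)$. Thus every diagonal entry of \eqref{U2} that we need gives an operator of norm below any prescribed positive constant, with the same probability. This proves (ii).

{\bf Step} 3 (degree two, other entries). Take $\pi=\pi^0$. Define $\Gamma_i\phi=\phi\nabla_{\Sp}H_i^1$ for $\phi\in\Pol_{p-1}$. Let $\Pi'$ subtract the mean from a vector field, and put $X_i=n^{-1/2}\Pi'\Gamma_i$. These operators act between spaces of dimension $n^{O(1)}$. The remaining part of $T_{\pi^0}(h)$ is
\begin{equation}\label{off}
-\frac1{n+2}\sum_{i\ne j}\langle\Gamma_if_i,\Gamma_jf_j\rangle
\ge-\Big|\sum_{i\ne j}\langle X_if_i,X_jf_j\rangle\Big|-\frac{\|M(f)\|^2}n .
\end{equation}
For an index set $I$, let $X_If=\sum_{i\in I}X_if_i$. We claim that
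\begin{equation}\label{three}
\E\max_I\|X_I\|^2\le C,\qquad \E\max_{i\ne j}\|X_i^*X_j\|^2\le\frac C{\sqrt n},\qquad n\|\E X_1X_1^*\|\le\frac C{\sqrt n}.
\end{equation}

For the first bound, $\|X_I\|^2\le\max_u\|J_{\pi^0}(u)\|^2/n$. This maximum is at most $p$ times the squared multilinear operator norm of $\mathcal A$. That squared norm has mean $O(n)$, by a union bound over a product of $1/(2m)$-nets of $\Sp$, which has $e^{O(n)}$ elements.

For the second bound, put $\mathcal V=\E\Gamma_1\Gamma_1^*$. Then
$$n^2\E\|X_1^*X_2\|_{\rm F}^2=\tr(\Pi'\mathcal V\Pi')^2\le\tr\mathcal V^2=\iint Z_{p-1}^2\|\Sigma_p\|_{\rm F}^2=O(n).$$
By hypercontractivity in $L^4$, taking the maximum over $n^2$ pairs costs a factor $O(\sqrt n)$.

For the third bound, let $v$ be a vector field of mean zero, and let $\tilde v(u)=P_uv(u)$. Its mean $-\int\langle u,v(u)\rangle u\,du$ has norm at most $\|v\|/\sqrt n$. The full gradient of $A_1$ is a sum of $p$ fields, one for each tensor slot, and each has covariance $t^{p-1}I$. The triangle inequality in $L^2$ gives
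$$\langle v,\mathcal Vv\rangle\le p\iint Z_{p-1}(t)\,t^{p-1}\langle\tilde v(u),\tilde v(u')\rangle .$$
The invariant kernel $Z_{p-1}t^{p-1}$ has $L^2$ norm $O(1)$. Its eigenvalue on constants is thus $O(1)$. Its other eigenvalues have multiplicity at least $n$, and so are $O(n^{-1/2})$. This proves \eqref{three}.

Fix $I$. Conditionally on $(X_j)_{j\notin I}$, apply \eqref{chernoff} to the matrices $\bigoplus_{j\notin I}X_j^*X_iX_i^*X_j$, $i\in I$. With \eqref{three} this gives $\E\max_{j\notin I}\|X_I^*X_j\|^2\le Cn^{-1/2}\log n$. Next, conditionally on $X_I$, apply \eqref{chernoff} to $X_I^*X_jX_j^*X_I$, $j\notin I$. We obtain $\E\|X_I^*X_{I^c}\|^2\le Cn^{-1/2}\log^2n$. The form $\sum_{i\ne j}\langle X_if_i,X_jf_j\rangle$ is four times the average of $\langle X_If,X_{I^c}f\rangle$ over all $I$. Its expected norm is therefore $O(n^{-1/4}\log n)$.

Finally, if $h$ is centered, then $M(f)=M_0(f-f^{\rm top})$, where $M_0=(M_1,\dots,M_n)$ is the restriction of $M$ to $\Pol_{p-2}^n$. We have
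$$\E\|M_i\|_{\rm F}^2=\iint Z_{p-2}\tr\Sigma_p=O(\sqrt n)\qquad(1\le i\le n),$$
and $\E M_iM_i^*$ is a scalar $n\times n$ matrix. Hence \eqref{chernoff} and hypercontractivity in $L^8$ give $\E\|M_0\|^2=O(n^{5/8}\log n)$. Markov's inequality in \eqref{off} now proves (i).
\end{proof}

Given $\alpha>0$, call a triple $(u,\sigma,\lambda)$ {\it regular} if:
\begin{itemize}
\item[(R1)] $\|H_\sigma(u)\|\le n\eta$ and $\|J_\sigma(u)^\top\lambda\|\le n\eta$;
\item[(R2)] every inactive component of $H(u)$ is at least $n^{-\alpha}$;
\item[(R3)] the least singular value of $P_\lambda J_\sigma(u):u^\perp\to\lambda^\perp$ is at least $n^{-\alpha}$.
\end{itemize}
For $h\in\mathcal H$, let $\mathcal U(h)$ be the compact set of those $u$ that occur in a regular triple with
\begin{equation}\label{cross}
\langle\lambda,H_\sigma(u)\rangle\le-n^{-\alpha}\eta,\qquad \langle\lambda,h_\sigma(u)\rangle\ge n^{-\alpha}\|h\| .
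\end{equation}

\begin{proposition}\label{many}
Let $\alpha=7p+37$ and let $\beta$ be sufficiently large. With probability $1-O(n^{-1/4}\log n)$, for every nonzero centered $h$, at least $\varrho_1^n$ balls of radius $1/n$ are needed to cover $\mathcal U(h)$.
\end{proposition}

\begin{proof}
Put $c=6p+30$, so that $\alpha=c+p+7$. Take $k$ from Lemma \ref{low}.

{\bf Step} 1 (choice of weights). The monomials are linearly independent on $[0,1]$. So there is a bounded function $\chi$, supported in $(0,1]$ and of variable sign, such that $\E\chi(z)z^j=\E z^j$ for $0\le j\le k$, where $z$ is standard Gaussian. Put $\psi_1^*=\delta(y)\chi(z)$ and $\psi_2^*=\chi(y)\delta(z)$. For $\pi\in\{\pi^0,\dots,\pi^n\}$ define
$$\psi_{i,j}^{\pi,\theta}=(1-\theta)\psi_j^0+\theta\,\mathbf 1_{j=\pi_i}\psi_j^* .$$
This weight is admissible for $\theta$ in a fixed interval $[0,\theta_*]$. Choose $k+3$ distinct nodes in that interval. Let $\mu$ now denote the sum of the $O(n)$ measures \eqref{mu} belonging to these patterns and nodes.

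For $h\in\mathcal H$, define
$$\omega=\langle\lambda,H_\sigma(u)\rangle/\eta,\qquad \phi_h=\langle\lambda,h_\sigma(u)\rangle,\qquad \mathcal E(h)=\int\phi_h^2\,d\mu .$$
We have $|\omega|\le\sqrt n$ and $|\phi_h|\le n^{p/2}\|h\|$ almost everywhere. Call a triple {\it bad} if it is not regular, if $|\omega|<n^{-\alpha}$, or if $\|N(J_\sigma)\|_{\rm F}>n^\alpha$.

Under each planted law, $\omega$ has density $O(\sqrt n)$, because some $|\lambda_i|\ge n^{-1/2}$. Condition (R1) fails with exponentially small probability, and (R2) with probability $O(n^{1-\alpha})$. Failure of (R3) forces a column of a square Gaussian matrix to lie within $n^{1/2-\alpha}$ of the span of the others, which has probability $O(n^{3/2-\alpha})$. The last kind of bad triple has probability at most $n^{3-\alpha}$, by \eqref{N} and $\int\varphi_\eta(J^\top\lambda)\,d\lambda\le\|N(J)\|_{\rm F}$. Thus, with probability $1-O(1/n)$,
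\begin{equation}\label{mass}
\int d\mu\le n^3,\qquad \int|\omega|^{-1/2}d\mu\le n^4,\qquad \mu(\text{bad})\le n^{6-\alpha}.
\end{equation}

{\bf Step} 2 (comparison with the equations). We show that, with probability $1-O(1/n)$, all $h\in\mathcal H$ and all $n+1$ patterns satisfy
\begin{equation}\label{compare}
T_\pi(h)\le Cn\,\mathcal E(h)+Cn^{-c-3}\|h\|^2,\qquad \Big|\int\omega\phi_h\,d\mu\Big|\le Cn^{-c-3}\|h\| .
\end{equation}

Let $W^{\pi,\theta}(u)$ be the matrix of the form $y\mapsto\sum_\sigma\Psi^{\pi,\theta}_\sigma y_\sigma^\top N(J_\sigma)y_\sigma$ on $\R^{2n}$. At the nodes these matrices are positive semidefinite, and the integrals $\int h^\top W^{\pi,\theta}h\,du$ add up to $n\mathcal E(h)$.

Consider a Hermite coefficient of degree at most $k$ of one entry. It involves at most $k+2$ indices $i$. At every other index, summing over $\sigma_i$ and taking the expectation gives the factor $\E\psi_i=1$. Consequently $W^{\pi,\theta}_{\le k}$ is a polynomial in $\theta$ of degree at most $k+2$. By Lagrange interpolation, $W_{\le k}^{\pi,1}$ is a linear combination of its values at the nodes, with coefficients independent of $n$.

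At $\theta=1$ only the pattern $\pi$ survives, and $\chi$ has the same Hermite coefficients as the constant $1$ up to degree $k$. The coefficients of $\delta$ and $\varphi_\eta$ of these degrees differ from those of the point mass by $O(\eta)$. Hence $W_{\le k}^{\pi,1}$ differs from $\sum_{j\le k}U_j^\pi$, placed in the active rows and columns, by at most $n^{O(k)}\eta$ in expected $L^2$ norm. Since $k$ is independent of $\beta$, this is at most $n^{-\alpha}$ for large $\beta$.

Apply Lemma \ref{low} to the $O(n^3)$ entries at the nodes. With probability $1-O(1/n)$, all the errors add up to at most $n^{4-\alpha}$. A product of two components of $h$ lies in $\Pol_{2p}$ and has norm at most $n^p\|h\|^2$. The first inequality in \eqref{compare} follows.

For the second, each weight contributes $\int\langle V,h\rangle\,du$, where
$$\langle V,y\rangle=\sum_\sigma\Psi_\sigma\langle N(J_\sigma)H_\sigma,y_\sigma\rangle/(n\eta).$$
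Lemma \ref{low} applies to the components of $V$. A Hermite coefficient of such a component is the planted expectation of $\omega\lambda_i\mathbf 1_{\sigma_i=j}$ times a Hermite polynomial. For degrees at most $k$, setting the active values to zero in that polynomial changes the expectation by $O(\sqrt n\,\eta)$. The expectation then vanishes, because $\omega$ is odd in the active values. So $V_{\le k}$ is also negligible for large $\beta$, which proves \eqref{compare}.

{\bf Step} 3 (many sign changes). Assume \eqref{mass}, \eqref{compare} and the conclusions of Lemma \ref{forms}. Let $h=(f,g)$ be centered, with $\|h\|=1$. Then
$$\|f\|^2\le Cn\,\mathcal E(h)+Cn^{-c-3},\qquad \|g\|^2\le Cn^2\mathcal E(0,g)+Cn^{-c-2}.$$
Also $\mathcal E(0,g)\le2\mathcal E(h)+2n^{p+3}\|f\|^2$. Together these give $1\le Cn^{p+6}\mathcal E(h)+o(1)$. By H\"older's inequality,
$$n^{-p-7}\le\mathcal E(h)\le n^{5p/6}\Big(\int|\omega\phi_h|\,d\mu\Big)^{1/3}\Big(\int|\omega|^{-1/2}d\mu\Big)^{2/3}.$$
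Hence $\int|\omega\phi_h|\,d\mu\ge n^{1-c}$. By \eqref{compare}, the negative part of $\omega\phi_h$ has integral at least $n^{1-c}/3$.

Since $|\omega\phi_h|\le n^p$, the bad triples contribute at most $n^{-c-1}$ to this integral. So do the triples with $|\phi_h|<n^{-\alpha}$. The remaining triples with $\omega\phi_h<0$ therefore have mass at least $n^{-c-p}$. Each satisfies \eqref{cross}, after replacing $\lambda$ by $-\lambda$ if necessary, and each has $\|N(J_\sigma)\|_{\rm F}\le n^\alpha$. It follows that $\int_{\mathcal U(h)}\Psi\,du\ge n^{-2\alpha}$ for one of our $O(n)$ weights.

By \eqref{near}, with probability $1-O(1/n)$ all these weights satisfy $\iint_{t\ge t_1}\Psi(u)\Psi(u')\le n^3\eta^{-3}\varrho_2^{-n}$. A cover of $\mathcal U(h)$ by $\nu$ balls of radius $1/n$ divides it into at most $\nu$ sets, within each of which $t\ge t_1$. The Cauchy--Schwarz inequality gives $n^{-4\alpha}\le\nu\,n^3\eta^{-3}\varrho_2^{-n}$. Thus $\nu\ge\varrho_1^n$.
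\end{proof}

\section{Nonemptiness, compactness and the number of solutions}\label{main}

We can now prove the main result. We call $(F,G)$ a {\it translate} if $F(x)=A(x-z)$ and $G(x)=B(x-z)$ for some $z\in\R^n$.

\begin{theorem}\label{thm}
Let $m,l\ge4$ and $1<\varrho_1<\varrho=\frac12(\sqrt{m-1}+\sqrt{l-1})$. For all sufficiently large $n$ there is a set $\mathcal G_n$ of ${\bf R}_0$ pairs, of Gaussian measure at least $1-n^{-1/5}$, with the following property. For every $(\mathcal A,\mathcal B)\in\mathcal G_n$ and every choice of the lower-order terms in \eqref{poly}, the set $\SOL(F,G)$ is nonempty and compact. More precisely:
\begin{itemize}
\item[\rm(i)] if $(F,G)$ is a translate, there is exactly one solution;
\item[\rm(ii)] otherwise, there are at least $\varrho_1^n$ solutions.
\end{itemize}
The statement is false for every $\varrho_1>\varrho$.
\end{theorem}

\begin{proof}
{\bf Part} 1 (the set $\mathcal G_n$). The linear map $z\mapsto M((\partial_zA)^{\rm top})$ on $\R^n$ is almost surely invertible. Its determinant is a polynomial in $\mathcal A$, so one example suffices. Take $A_i=x_ix_{i+1}\cdots x_{i+p-1}$, with indices modulo $n$. These forms are harmonic, and so is $\langle z,x\rangle A_i-\|x\|^2\partial_zA_i/(n+2p-2)$. Hence, for $z\ne0$,
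$$\sqrt p\,\langle z,M((\partial_zA)^{\rm top})\rangle=\Big(1-\frac p{n+2p-2}\Big)\|\partial_zA\|^2>0 .$$

Let $\mathcal G_n$ consist of the ${\bf R}_0$ pairs for which this map is invertible, the conclusion of Proposition \ref{many} holds, and $\|\mathcal A\|_{\rm F},\|\mathcal B\|_{\rm F}\le n^{p+1}$. Its measure is at least $1-n^{-1/5}$ for large $n$. Compactness follows from Lemma \ref{R0}, and (i) from the ${\bf R}_0$ property.

{\bf Part} 2 (normalization). Suppose that $(F,G)$ is not a translate. Replacing $x$ by $x+z$ in both maps preserves the number of solutions and adds $\partial_zA$ to the part of $F$ of degree $p-1$. By Part 1, we may assume that $M$ annihilates the top harmonic component of that part. For $s>0$ and $u\in\Sp$, define $h_s\in\mathcal H$ by
\begin{equation}\label{path}
H(u)+h_s(u)=\Big(\frac{s^pF(u/s)}{\sqrt p},\frac{s^qG(u/s)}{\sqrt q}\Big).
\end{equation}
Every $h_s$ is centered. The map $s\mapsto h_s$ is a nonzero polynomial with $h_0=0$, so it is unbounded. Put $\varepsilon=\eta^{2/3}$, and let $s_0$ be the first positive $s$ with $\|h_s\|=\varepsilon$.

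{\bf Part} 3 (exact solutions). Let $u\in\mathcal U(h_{s_0})$, with a regular triple $(u,\sigma,\lambda)$ satisfying \eqref{cross}. Choose orthonormal coordinates in $u^\perp$. Let $v$ range over the cube $|v_j|\le n^{\alpha+p}\varepsilon$, and put $u_v=(u+v)/\|u+v\|$. For $0\le s\le s_0$, Taylor's formula gives
$$\Phi(v,s):=(H+h_s)_\sigma(u_v)=H_\sigma(u)+J_\sigma(u)v+(h_s)_\sigma(u)+O(n^{C_1}\varepsilon^2).$$
The exponent $C_1$ depends only on $p$, by the bounds on the leading tensors and on polynomials in $\mathcal H$. We take $\beta$ large enough that the ratios $\eta/\varepsilon=\varepsilon^2/\eta=n^{-\beta/3}$ absorb all the fixed powers of $n$ below.

By (R1) and (R3),
$$\big\|(P_\lambda J_\sigma(u))^{-1}P_\lambda\Phi(v,s)-v\big\|\le2n^{\alpha+p/2}\varepsilon .$$
So the $j$th coordinate of $(P_\lambda J_\sigma(u))^{-1}P_\lambda\Phi$ has opposite signs on the two faces $v_j=\pm n^{\alpha+p}\varepsilon$. Moreover, (R1) gives $|\langle\lambda,J_\sigma(u)v\rangle|\le n\eta\|v\|\le\varepsilon^2$. Using \eqref{cross}, we find
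\begin{align*}
\langle\lambda,\Phi(v,0)\rangle&\le-n^{-\alpha}\eta+O(n^{C_1}\varepsilon^2)<0,\\
\langle\lambda,\Phi(v,s_0)\rangle&\ge n^{-\alpha}\varepsilon-n\eta-O(n^{C_1}\varepsilon^2)>0 .
\end{align*}

The Poincar\'e--Miranda theorem states that a continuous map from an $n$-dimensional box to $\R^n$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. Hence $\Phi(v,s)=0$ for some $v$ and some $s>0$. The inactive components of $(H+h_s)(u_v)$ differ from those of $H(u)$ by $n^{O(1)}\varepsilon$, so they are positive by (R2). By \eqref{path}, $u_v/s$ is a solution. Its direction lies within $1/n$ of $u$.

The balls of radius $1/n$ about the directions of the nonzero solutions therefore cover $\mathcal U(h_{s_0})$. Proposition \ref{many} gives (ii).

{\bf Part} 4 (optimality). Choose independent Gaussian lower-order terms so that the components of $F$ and $G$ have covariances $(1+\langle x,x'\rangle)^p$ and $(1+\langle x,x'\rangle)^q$. The leading pair keeps its law, and almost surely $(F,G)$ is not a translate. By \cite{SS}, a square system of independent polynomials of this kind, of degrees $d_1,\dots,d_n$, has $\sqrt{d_1\cdots d_n}$ real zeros on average.

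For a given pattern, the inactive polynomials are symmetric and independent of the active ones. A zero of the active system is thus a solution with conditional probability $2^{-n}$. Summing over patterns gives $\E\,\#\SOL(F,G)\le\varrho^n$. Consequently, for all but a fraction $1/n$ of the leading pairs, some problem that is not a translate has at most $n\varrho^n$ solutions.
\end{proof}

The theorem also shows how small the class covered by \cite[Theorem 3.1]{LLH} is.

\begin{corollary}
No pair in $\mathcal G_n$ is {\bf ER}. Hence, for large $n$, the {\bf ER} pairs have measure at most $n^{-1/5}$.
\end{corollary}

\begin{proof}
Take $F(x)=A(x)+x$ and $G=B$. The origin is a solution. If this problem were a translate, the ${\bf R}_0$ property would force $z=0$ and $F=A$. So it is not a translate, and it has a nonzero solution by Theorem \ref{thm}. That solution violates the {\bf ER} condition with $(v,v')=(1,0)$.
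\end{proof}

For $K=\{0\}$, problem \eqref{gcp} is the system $F(x)=0$, and the same argument applies. Here the degree vanishes whenever $p$ is even and $n$ is odd.

\begin{theorem}
Let $p\ge3$ and $1<\varrho_1<\sqrt p$. For large $n$, all but a fraction $n^{-1/5}$ of the tensors $\mathcal A$ of order $p+1$ have the following property. Every polynomial map $F:\R^n\to\R^n$ with leading part $A$ is surjective, and it has at least $\varrho_1^n$ real zeros unless $F(x)=A(x-z)$ for some $z$.
\end{theorem}

\begin{proof}
Omit $B$, $g$ and (R2), and use the single pattern $\pi^0$ with the single weight $\Psi=\prod_i\delta(A_i)$. Lemma \ref{second} holds with $\vartheta(s)=(1+s^2+\dots+s^{2p-2})^{-1/2}$ and $\varrho=\sqrt p$. The proofs of Lemmas \ref{low} and \ref{forms}(i) are unchanged. In Proposition \ref{many} no interpolation is needed, since the truncation of $W$ already approximates $\sum_{j\le k}U_j^{\pi^0}$. Parts 1--3 above then give the assertion about zeros. Applying it to $F-y$ for every $y$ gives surjectivity.
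\end{proof}

\section{Error bound analysis}\label{eb}

Let $r(x)=\|\min\{F(x),G(x)\}\|$. Assumption 5.2 of \cite{LLH} amounts to the local condition
\begin{equation}\label{local}
\liminf_{x\to\bar x}\frac{r(x)}{\|x-\bar x\|}>0\qquad\text{for every }\bar x\in\SOL(F,G).
\end{equation}
Theorem 5.5 there derives a global error bound from \eqref{local}, the {\bf ER} condition and, if $m\ne l$, positive definiteness. For typical pairs only the first of these is needed.

\begin{corollary}
Let $(\mathcal A,\mathcal B)\in\mathcal G_n$. For all lower-order terms satisfying \eqref{local}, there is $c>0$ such that $\operatorname{dist}(x,\SOL(F,G))\le c\,r(x)$ for every $x\in\R^n$.
\end{corollary}

\begin{proof}
By \cite[Lemma 5.3 and Theorem 5.4]{LLH}, this bound holds whenever the leading pair is ${\bf R}_0$, the solution set is nonempty, and \eqref{local} is satisfied. Theorem \ref{thm} supplies the first two conditions.
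\end{proof}

\section{Conclusion}\label{concl}

In high dimension, nearly every leading pair of orders at least four makes the GPCP over the orthant solvable, with a compact solution set, for all lower-order terms. This includes the parities for which the degree gives no information. The result concerns a set of pairs disjoint from the {\bf ER} pairs, and it is not a practical test for an individual pair. Our estimates do not cover tensors of order two or three, or general closed convex cones. We leave these cases open.

\end{document}
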